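\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,parskip}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\PP}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\Y}{\mathbf Y_n}
\newcommand{\bI}{\mathbf I}
\newcommand{\cL}{\mathcal L}
\newcommand{\cM}{\mathcal M}
\newcommand{\Leb}{\operatorname{Leb}}

\title{Sharp Prior Thresholds for Posterior Consistency\\ of Bayesian Changepoint Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consistency theory for Bayesian changepoint regression with many covariates compares the true segmentation with one rival at a time. This does not determine the posterior, which sums over exponentially many rivals. We analyze the full posterior in the spike-and-slab model of Guha and Datta, where each time point is a change point with prior probability $p_n$. The true coefficients are fixed, the design is random, there may be $e^{o(n)}$ covariates, and the variance may be unknown. With one active covariate, the posterior is consistent if and only if $p_n\sqrt n\to0$. With two, there is a sharp transition at $p_n=\pi^2/\{2\gamma(\log n)^2\}$, for an explicit constant $\gamma$. With more, it is consistent if and only if $p_n\to0$. Below these thresholds the posterior selects the true covariates and locates each change to within $O_P(1)$ observations. It also merges in total variation with the posterior of an oracle who knows all coefficients, so credible intervals for the change points have frequentist coverage.
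\end{abstract}

\section{Introduction}

Regression relationships in economic and social data often hold for a while and then shift, for instance after a change of policy. When many covariates are recorded, an analyst must decide at once how many shifts took place, when they took place, and which covariates matter.

A standard Bayesian answer gives each time point a prior probability $p_n$ of being a change point \cite{yao,bh} and puts a spike-and-slab prior \cite{mb} on the coefficients. Guha and Datta \cite{gd} began the asymptotic study of this hierarchy in high dimension. The present article determines the values of $p_n$ for which its posterior is consistent.

\subsection{Recent theoretical results}

The closest work is \cite{gd}. For a fixed number of changes and models with at most $q_n$ covariates, its Theorems 3 and 4 show that the Bayes factor of a given wrong segmentation tends to zero. A segmentation counts as wrong if it has the wrong size, or if it misplaces a change by much more than $q_n^2(\log n)^2$ observations. Its Theorems 11 and 12 sum over subsets of polynomially many covariates, but not over segmentations. The same authors' recent results on high-dimensional means \cite{gd2} are also pairwise.

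Without covariates, Lian \cite{lian} proved consistency of the full posterior when the number of changes is bounded a priori and the variance is known. He obtained the optimal location rate for priors that exclude short segments. Bayesian estimators with location rates optimal up to logarithms are given in \cite{kll,bcm}. For regression, Shimizu \cite{shi} proved a Bernstein--von Mises theorem for the slopes under a single break, and Arpino et al.\ \cite{arp} studied an approximate posterior built from message passing.

Frequentist estimators for high-dimensional regression attain optimal location rates and allow vanishing jumps \cite{rin,xu}. We do not improve those rates. Our subject is the posterior itself, for which none of these works gives a necessary and sufficient condition on the prior.

\subsection{Contributions and outline}

\begin{enumerate}
\item[(i)] We prove joint consistency for the covariates, the number of changes and their locations, summing over all supports and all segmentations. The prior needs no cap on either and no minimal segment length. The location error of \cite{gd} is reduced to $O_P(1)$.
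\item[(ii)] We show that our conditions on $p_n$ are sharp, including the constant when two covariates are active.
\item[(iii)] We find the limit of the posterior in total variation and prove frequentist coverage.
\end{enumerate}

Section 2 describes the model and Section 3 states the results. Section 4 gives two examples, and the Appendix contains the proofs.

Several tools are borrowed. The use of tests goes back to Schwartz \cite{sch}, and the fractional moment method comes from disordered pinning models \cite{ton,dglt}. The constant $\pi^2/2$ is obtained by reduction to a convolution equation that Derrida and Retaux \cite{dr} introduced, along with its exponential solutions, in a model of depinning; see also \cite{hmp}. For a single change between known distributions, the oracle posterior and its coverage are classical \cite{cobb,sieg}.

\section{Mathematical Framework}

We observe independent pairs $(x_i,y_i)\in\mathbb R^d\times\mathbb R$, $i\le n$, written collectively as $\Y$. The dimension $d$ may depend on $n$. All intervals are intervals of integers. Let $0=\tau_0<\tau_1<\dots<\tau_{K+1}=n$ and $P_j=(\tau_{j-1},\tau_j]$. Under the true law $\PP$,
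\[
y_i=x_i'\beta_j^*+\sigma_*e_i,\qquad i\in P_j,
\]
where the $x_i$ are i.i.d.\ and the $e_i$ are i.i.d.\ $N(0,1)$, independent of the covariates. Put $T^*=\{\tau_1,\dots,\tau_K\}$ and $\Delta=\min_j|P_j|$. Let $S^*$ be the union of the supports of the $\beta_j^*$, and let $s=|S^*|$. An intercept counts as a covariate. We choose the units of $y$ so that $\sigma_*=1$.

\subsection{Changing linear model with a spike-and-slab prior}

A set $T=\{t_1<t_2<\cdots\}\subseteq\{1,\dots,n-1\}$ cuts $(0,n]$ into segments $(0,t_1],(t_1,t_2],\dots$, and $S\subseteq\{1,\dots,d\}$ lists the included covariates. Following \cite{gd}, the prior $\Pi$ uses independent indicators
\[
1\{t\in T\}\sim\text{Bernoulli}(p_n),\qquad 1\{m\in S\}\sim\text{Bernoulli}(w_n).
\]
Independently for each segment $I$,
\[
\beta_{I,S}\sim N(0,V\,\mathrm{Id}),\qquad \beta_{I,S^c}=0,\qquad
y_i\mid x_i,\beta_I,\sigma\sim N(x_i'\beta_I,\sigma^2)\quad(i\in I).
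\]
Here $V>0$ is fixed and $0<p_n<1$.

The variance $\sigma^2$ has an independent, fixed, proper prior $\mu$. Either $\mu$ is the point mass at the true value, or it has a bounded density that is continuous and positive there. We do not use $d\sigma^2/\sigma^2$, because the segmentation into singletons can then make the posterior improper.

\section{Theoretical Properties}

Put $r_i=y_i-x_i'\beta_j^*$ for $i\in P_j$. For an interval $I$ define
\[
G_I=\sum_{i\in I}x_{i,S^*}x_{i,S^*}',\qquad Z_I=G_I^{-1/2}\sum_{i\in I}x_{i,S^*}r_i,
\]
using a pseudo-inverse if needed. Let $g$ be the $N(0,V\,\mathrm{Id})$ density on $\mathbb R^s$, and regard $\beta_j^*$ as a vector in $\mathbb R^s$ when convenient. Throughout, $c$ and $C$ are positive constants that do not depend on $n$. We begin with the marginal likelihood of one segment.

\begin{proposition}\label{marg}
For $I\subseteq P_j$ let
\[
W_\sigma(I)=\int\exp\Big[\frac1{2\sigma^2}\sum_{i\in I}\{r_i^2-(y_i-x_{i,S^*}'\beta)^2\}\Big]g(\beta)\,d\beta .
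\]
Then $W_\sigma(I)\ge c(1+\|G_I\|)^{-s/2}$ for $\sigma\ge1/2$. If $G_I$ is invertible and $\varepsilon$ is a standard normal vector, then
\begin{equation}\label{W}
W_\sigma(I)=\frac{(2\pi\sigma^2)^{s/2}}{\sqrt{\det G_I}}\;e^{\|Z_I\|^2/(2\sigma^2)}\;
E_\varepsilon\, g\big(\beta_j^*+G_I^{-1/2}(Z_I+\sigma\varepsilon)\big).
\end{equation}
\end{proposition}

Our assumptions are as follows.
\begin{itemize}
\item[(A1)] The numbers $K\ge0$ and $s\ge1$ and the vectors $\beta_j^*\in\mathbb R^s$ do not depend on $n$. Also $\beta_j^*\ne\beta_{j+1}^*$ and $\Delta\ge cn$.
\item[(A2)] For all $u\in\mathbb R^d$, $\E(u'x_1)^2\ge c\|u\|^2$ and $\E(u'x_1)^4\le C\{\E(u'x_1)^2\}^2<\infty$. The active part $x_{1,S^*}$ has a fixed sub-Gaussian law, with second moment matrix $\Sigma$.
\item[(A3)] $\log(1/p_n)+\log(1/w_n)=o(n)$, $w_n\le1/2$, $dw_n=O(1)$, and $d^{1+\eta}w_n=o(\sqrt n)$ for some $\eta>0$.
\end{itemize}
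The choice $w_n=1/(2d)$ is allowed when $d$ is polynomial in $n$, and $w_n=(2d)^{-1-\eta}$ is allowed whenever $\log d=o(n)$.

For $s=2$ define
\[
\gamma=\frac{\max_j\exp\{-\|\beta_j^*\|^2/(2V)\}}{V\sqrt{\det\Sigma}} .
\]
In general units this expression is multiplied by $\sigma_*^2$. The condition on the change point prior is
\begin{equation}\label{cond}
\begin{cases}
p_n\sqrt n\to0,& s=1,\\
\limsup_n\gamma\,p_n(\log n)^2<\pi^2/2,& s=2,\\
p_n\to0,& s\ge3.
\end{cases}
\end{equation}

\begin{theorem}\label{main}
Under (A1)--(A3) and \eqref{cond}, for every $M_n\to\infty$,
\[
\Pi\big(S=S^*,\ |T|=K,\ |t_j-\tau_j|\le M_n\text{ for all }j\le K\ \big|\ \Y\big)\to1
\quad\text{in probability.}
\]
\end{theorem}

The next result shows that \eqref{cond} is sharp, even for the number of changes alone.

\begin{theorem}\label{conv}
Assume (A1)--(A3).
\begin{enumerate}
\item[(a)] If $s\ne2$ and \eqref{cond} fails, then $\Pi(|T|=K\mid\Y)$ does not tend to $1$ in probability.
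\item[(b)] If $s=2$, then $\Pi(|T|=K\mid\Y)\to0$ in probability along any sequence of sample sizes on which $\liminf\gamma\,p_n(\log n)^2>\pi^2/2$.
\end{enumerate}
\end{theorem}

We turn to the uncertainty in the locations. Let $\Pi_j^{\rm or}$ be the posterior of $t_j$ under a uniform prior on $\{t:|t-\tau_j|\le\Delta/4\}$ when every other parameter is known.

\begin{theorem}\label{limit}
Under the conditions of Theorem \ref{main}, the total variation distance between the posterior of $(S,T)$ and $\delta_{S^*}\otimes\Pi_1^{\rm or}\otimes\dots\otimes\Pi_K^{\rm or}$ tends to $0$ in probability. Moreover, let $\upsilon_1,\dots,\upsilon_K$ be uniform on $[0,1]$, independent of each other and of the data, and put
\[
Q_j=\Pi(t_j<\tau_j\mid |T|=K,\Y)+\upsilon_j\,\Pi(t_j=\tau_j\mid |T|=K,\Y).
\]
Then $(Q_1,\dots,Q_K)$ converges in law to the uniform distribution on $[0,1]^K$.
\end{theorem}

The equal-tailed $1-\alpha$ credible interval contains $\tau_j$ whenever $Q_j\in(\alpha/2,1-\alpha/2)$. Its asymptotic coverage is therefore at least $1-\alpha$, and exactly $1-\alpha$ if its endpoints are randomized.

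The constant in \eqref{cond} is the radius of convergence of a series of volumes. For $a,\xi\in[0,\infty)^k$ and a nonempty set $A=\{j_1<\dots<j_r\}\subseteq\{1,\dots,k\}$, put $m_i=\max_{j_i\le j\le j_{i+1}}a_j$ and
\[
\psi_A(a)=\sum_{j\in A}a_j-\sum_{i<r}m_i,\qquad
D(a,\xi)=\max_{A\neq\emptyset}\Big\{\psi_A(a)+\sum_{j\in A}\xi_j\Big\}.
\]
Then $\psi_A\le a_{j_1}$ and $D\ge a_j+\xi_j$ for every $j$. Both functions are $2k$-Lipschitz in $a$ for the maximum norm. Let $v_k=\Leb\{(a,\xi):D\le1\}$. By homogeneity, $\Leb\{D\le t\}=t^{2k}v_k$.

\begin{proposition}\label{vol}
With $v_0=1$, we have $\sum_{k\ge0}v_kz^k=\sec^2\sqrt{z/2}$ near $z=0$. Hence $v_k\asymp(k+1)(2/\pi^2)^k$.
\end{proposition}

Informally, when $s=2$, a run of $k$ adjacent spurious segments with lengths $n^{a_j}$ and maximized likelihood ratios $n^{\xi_j}$ can be found in the sample when $D(a,\xi)<1$. Such runs contribute about $p_n\{\gamma p_n(\log n)^2\}^kv_k$ to the posterior odds. Near the threshold this tends to zero for each fixed $k$. The failure in Theorem \ref{conv}(b) comes from runs with $k\to\infty$.

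\begin{remark}\label{cap}
The theorems remain true if the prior is restricted to any family of supports containing $S^*$, such as $\{|S|\le q_n\}$ or $\{S^*\}$. Such a restriction only removes terms from our upper bounds, and our lower bounds use $S^*$ alone.
\end{remark}

\begin{remark}
We leave open the boundary case $\limsup\gamma p_n(\log n)^2=\pi^2/2$. Our design is random, as in the experiments of \cite{gd}, whereas the theorems there use deterministic eigenvalue conditions. Growing $s$ or $K$, vanishing jumps and unequal variances are not covered.
\end{remark}

\section{Examples}

\textbf{Piecewise constant mean.} Take $x_i=1$ and no selection step, as Remark \ref{cap} permits. Under our assumptions, the posterior is consistent exactly when the prior expected number of changes is $o(\sqrt n)$. The location error is then $O_P(1)$, compared with $(\log n)^2$ in Remark 14 of \cite{gd}.

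\textbf{Intercept and one slope.} Suppose the only other active covariate has mean zero and variance one, and $V=1$. The critical value is
\[
p_n=\frac{\pi^2}{2(\log n)^2}\exp\Big(\tfrac12\min_j\|\beta_j^*\|^2\Big).
\]
It does not depend on the number of inactive covariates, or on whether the variance is known.

\section{Appendix}

All bounds are for sufficiently large $n$.

\section*{Proof of Proposition \ref{marg}}

With $\delta=\beta-\beta_j^*$, the exponent equals $\sigma^{-2}(Z_I'G_I^{1/2}\delta-\delta'G_I\delta/2)$. Completing the square gives \eqref{W}. For the lower bound, integrate over the ball $\|\delta\|\le(1+\|G_I\|)^{-1/2}$. There $g\ge c$ and the quadratic term is bounded. By Jensen's inequality, the exponential of the linear term has average at least one. \qed

\section*{Proof of Proposition \ref{vol}}

For $u,t\ge0$ let $\Psi_k(u,t)=\Leb\{(a,\xi):\max_ja_j\le t,\ D\le t+u\}$, and let $\Psi_0=1$. Thus $v_k=\Psi_k(0,1)$.

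Suppose the largest coordinate of $a$ is $a_j=x$. Adding $j$ to a nonempty set $A$ does not change $\psi_A$, so we may maximize over sets containing $j$. This gives
\[
D=x+\xi_j+(D_L-x)_++(D_R-x)_+ ,
\]
where $D_L$ and $D_R$ are the values of $D$ for the coordinates before and after $j$, taken as zero if there are none. For $u_L,u_R,y\ge0$,
\[
\Leb\{\xi_j\ge0:\xi_j+u_L+u_R\le y\}=\int_0^y1\{u_L\le v\}\,1\{u_R\le y-v\}\,dv .
\]
Summing over the position $j$, and writing $*$ for convolution on $[0,\infty)$, we obtain
\begin{equation}\label{rec}
\Psi_k(u,t)=\sum_{i+i'=k-1}\int_0^t\{\Psi_i(\cdot,x)*\Psi_{i'}(\cdot,x)\}(t+u-x)\,dx .
\end{equation}

This is a series form of the equation of \cite{dr}, and we verify its solution directly. The function $\varphi(t)=\sqrt{2z}\tan(t\sqrt{z/2})$ satisfies $\varphi(0)=0$, $\varphi'(0)=z$ and $\varphi''=\varphi\varphi'$. So $\Psi(u,t)=\varphi'(t)e^{u\varphi(t)}$ satisfies $\Psi(u,0)=z$ and
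\[
\frac{d}{dx}\Psi(y-x,x)=(y-x)\varphi'(x)^2e^{(y-x)\varphi(x)}=\{\Psi(\cdot,x)*\Psi(\cdot,x)\}(y-x).
\]
Integrate over $x\in[0,t]$ with $y=t+u$. The function $\Psi$ is analytic in $z$ near $0$, uniformly for bounded $(u,t)$, and equals $z+O(z^2)$. Its coefficients of $z^{k+1}$ therefore obey \eqref{rec}, and so they equal $\Psi_k$.

Finally, $\Psi(0,1)=z\sec^2\sqrt{z/2}$. This function is meromorphic, and its unique pole of smallest modulus is a double pole at $\pi^2/2$. The order of $v_k$ follows. \qed

\section*{Proof of Theorem \ref{main}}

Write $\ell=\log n$, $L_0=e^{\sqrt\ell}$ and $\rho=p_n/(1-p_n)$. An interval is \emph{long} if its length is at least $L_0$, and \emph{short} otherwise. By Bernstein's inequality and a union bound, the event
\[
\mathcal G=\big\{\|G_I/|I|-\Sigma\|\le1/\ell\text{ for all intervals with }|I|\ge L_0/2\big\}
\]
has probability tending to one. On $\mathcal G$, every interval has $\|G_I\|\le Cn$. We may decrease $\eta$ in (A3), so assume that $\theta=1/(1+\eta)\in(3/4,1)$. Put $\kappa=\theta/(1-\theta)$.

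Let $\PP_\vartheta$ be the law of the data under $\vartheta=(S,T,\beta,\sigma)$, with the true covariate law. Let $\nu_n=1$ if the variance is known and $\nu_n=n^{-1/2}$ otherwise, and put $B_n=\nu_nn^{-s(K+1)/2}$. The posterior is proportional to the measure
\[
\omega(d\vartheta)=\frac{1}{B_n\,\Pi(S=S^*,T=T^*)}\,\frac{d\PP_\vartheta}{d\PP}\,\Pi(d\vartheta).
\]

Let $\Gamma_n$ be the infimum of $\sigma^{-n}\exp\{(1-\sigma^{-2})\|r\|^2/2\}$ over $|\sigma^2-1|\le n^{-1/2}$. Since $\|r\|^2=n+O_P(\sqrt n)$, Taylor expansion gives $1/\Gamma_n=O_P(1)$. This range of $\sigma^2$ has prior mass at least $c\nu_n$. Hence, for $T\supseteq T^*$,
\begin{equation}\label{low}
\omega(S^*,T)\ge c\,\Gamma_n\,\rho^{|T|-K}n^{s(K+1)/2}\inf_{|\sigma^2-1|\le n^{-1/2}}\ \prod_{I\text{ segment of }T}W_\sigma(I).
\end{equation}
In particular, $1/\omega(S^*,T^*)=O_P(1)$ by Proposition \ref{marg}. It suffices to show that the complement of the event in the theorem has $\omega$-mass $o_P(1)$. We treat gross errors (Case i), spurious covariates (Case ii), misplaced changes (Case iii) and spurious changes (Case iv).

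\subsection*{Case (i): gross errors}

For $1\le j\le K$ let $h_j$ be the distance from $\tau_j$ to $T$. Put $h_0=h_{K+1}=0$ and $|h|=\sum_jh_j$. Call $T$ \emph{admissible} if $|T|\le\epsilon_0n$ and every $h_j\le\Delta/4$, where $\epsilon_0$ is a small constant. Let
\[
\Theta_0=\{T\text{ admissible},\ S\supseteq S^*,\ \sigma\le2\}.
\]
We show that $\omega(\Theta_0^c)=o_P(1)$.

By (A3) and $p_n\to0$, the constant in the denominator of $\omega$ is $e^{-o(n)}$. By Fubini's theorem, a set of parameters is thus negligible if it has prior mass at most $e^{-cn}$. It is also negligible if some event has $\PP$-probability tending to one and $\PP_\vartheta$-probability at most $e^{-cn}$ throughout the set. The first criterion disposes of $|T|>\epsilon_0n$. The second disposes of $\sigma>2$, because then $\PP_\vartheta(\|r\|^2\le2n)\le P(\chi_n^2\le n/2)$.

\emph{A missed change.} The laws of $(x_{i,S^*},y_i)$ on $P_j$ and $P_{j+1}$ are fixed and distinct. Choose a Borel set to which they give different probabilities. For $1\le u\le\Delta$, let $\mathcal A_{j,u}$ be the event that its empirical frequencies on $(\tau_j-u,\tau_j]$ and $(\tau_j,\tau_j+u]$ differ by at least half the true difference, in the true direction. If $h_j\ge u$, these $2u$ observations are i.i.d.\ under $\PP_\vartheta$. Hoeffding's inequality gives a constant $c_0>0$ with
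\begin{equation}\label{test}
\PP(\mathcal A_{j,u}^c)\le e^{-c_0u},\qquad \PP_\vartheta(\mathcal A_{j,u})\le e^{-c_0u}\quad\text{whenever }h_j\ge u .
\end{equation}
Taking $u=\lfloor\Delta/4\rfloor$ disposes of $h_j>\Delta/4$.

\emph{A missed covariate.} Fix $m\in S^*$ and $j$ with $\beta^*_{j,m}\ne0$. Let $z_i$ be the $m$th coordinate of $(\E x_ix_i')^{-1}x_i$. Then $\E z_ix_i'\delta=\delta_m$ for all $\delta$, and $\E z_i^4\le C$ by (A2). Take $n_1=\lfloor\Delta/n_0\rfloor$ disjoint blocks of length $n_0$ in $P_j$. A block \emph{passes} if its averages satisfy $\overline{r^2}\le2$ and $|\overline{zr}|\le|\beta^*_{j,m}|/2$. Under $\PP$, it fails with probability at most $C/n_0$.

Suppose that $m\notin S$ and $T$ does not cut the block. Under $\PP_\vartheta$ we have $r_i=x_i'\delta+\sigma\varepsilon_i$, with standard normal $\varepsilon_i$ and $\delta_m=-\beta^*_{j,m}$. Also $E r_i^4\le C(Er_i^2)^2$. Apply Chebyshev's inequality to $\overline{r^2}$ if $Er_i^2\ge4$, and to $\overline{zr}$ otherwise. In both cases the block passes with probability at most $C/n_0$.

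Fix $n_0$ so that these errors are at most $1/8$, and then $\epsilon_0$ so that $\epsilon_0n\le n_1/8$. If $|T|\le\epsilon_0n$, the expected number of passing blocks under $\PP_\vartheta$ is at most $n_1/4$. By Hoeffding's inequality, the event that at least half the blocks pass meets the second criterion. This completes Case (i).

\subsection*{Two lemmas for admissible segmentations}

Fix an admissible $T$. Removing the \emph{windows} $(\tau_j-h_j,\tau_j+h_j]$ leaves $K+1$ \emph{stretches} $(\tau_{j-1}+h_{j-1},\tau_j-h_j]$, of lengths at least $|P_j|/2$. Suppose $T$ makes $k_j$ cuts inside stretch $j$, dividing it into $k_j+1$ \emph{pieces}. The set $T$ cuts no window, and it contains at least one endpoint $\tau_j\pm h_j$ of each. Distinct pieces therefore lie in distinct segments of $T$. Sums and products over $J$ run over all pieces.

Let $R$ be either $S^*$ or $S^*\cup\{m\}$ for some $m\notin S^*$. Let $\Pi_{R,T}$ be the prior conditioned on $T$ and on $S=S^*$ in the first case, or on $S\supseteq R$ in the second. Put
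\[
\cL_R(T)=\int_{\sigma\le2}\frac{d\PP_\vartheta}{d\PP}\,\Pi_{R,T}(d\vartheta).
\]
Let $X_{J,R}$ be the design matrix with rows $J$ and columns $R$. Let $q_J$ be the squared norm of the projection of $r_J$ on its column space, so that $q_J=\|Z_J\|^2$ when $R=S^*$. Set
\[
U=\sum_J(\|r_J\|^2-q_J),\qquad N=\sum_J(|J|-\operatorname{rank}X_{J,R}).
\]
For $\epsilon_0$ small, $N\ge n/2-(s+1)(|T|+1)\ge n/4$. Define $H_T=H_0H_1\cdots H_K$, where
\[
H_0=\frac1{1+(U-N)^2/N},\qquad
H_j=1_{\mathcal A_{j,h_j}}+e^{-c_0h_j/\kappa}\,1_{\mathcal A_{j,h_j}^c}\quad(j\ge1),
\]
and $\mathcal A_{j,0}$ is the whole sample space.

Let $X$ denote the covariates in the pieces. Let $\zeta$ consist of $S$, $\sigma$ and all coefficients outside $R$. For a function $\Phi\ge0$ of $X$ and $(q_J)$, define
\[
\cM[\Phi]=\E\sup_{\zeta:\,\sigma\le2}E[\Phi\mid X,\zeta].
\]
The inner expectation is taken in the Bayesian model with prior $\Pi_{R,T}$, over the noise and the coefficients in $R$. The pieces are independent under this conditional law, and so are their covariates. Hence $\cM[\Phi_1\Phi_2]\le\cM[\Phi_1]\cM[\Phi_2]$ when the two factors involve disjoint sets of pieces.

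\begin{lemma}\label{mom}
The following hold uniformly in $R$ and in admissible $T$.
\begin{enumerate}
\item[(a)] $\E[\cL_R(T)H_T\Phi]\le C\nu_ne^{-c|h|}\cM[\Phi]$.
\item[(b)] For $u\ge1$, both $\cM[e^{-q_J/(2u)}]$ and $\cM[1\{q_J\le u\}]$ are at most $C(u/|J|)^{|R|/2}$.
\item[(c)] $\E[\cL_R(T)^\theta]\le C\nu_n^\theta e^{-c|h|}\prod_J\big(C|J|^{-\theta|R|/2}\big)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The left side is the expectation of $1\{\sigma\le2\}H_T\Phi$ in the Bayesian model. Given $\vartheta$, the windows are independent of each other and of the pieces. By \eqref{test}, $E_\vartheta H_j\le2e^{-c_0h_j/\kappa}$ for $j\ge1$. Since $H_0\le1$, this settles the case of known variance.

Given $(X,\zeta)$, the variable $U$ is independent of $(q_J)$. It has the law of $\|v+\sigma\varepsilon\|^2$, where $\varepsilon$ is standard normal in $\mathbb R^N$ and $v$ depends only on $X$ and the coefficients outside $R$. So $U/N$ has mean $u=\sigma^2+\|v\|^2/N$ and variance at most $2u^2/N$. Split according to whether $|U/N-u|\ge|u-1|/2$. Chebyshev's inequality gives
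\[
E[H_0\mid X,\zeta]\le\min\Big\{1,\frac{8u^2+4}{N(u-1)^2}\Big\}
\le\frac CN+\min\Big\{1,\frac{C}{N(u-1)^2}\Big\}.
\]
The integral of this bound against the bounded probability density of $\sigma^2$ is at most $CN^{-1/2}$, for every $v$. This proves (a).

(b) The projection of $r_J$ is $X_{J,R}\beta_R$ plus an independent vector. Integrating over the Gaussian vector $\beta_R$ gives
\[
E[e^{-q_J/(2u)}\mid X,\zeta]\le\det\big(\mathrm{Id}+Vu^{-1}X_{J,R}'X_{J,R}\big)^{-1/2}.
\]
Apply Chebyshev's inequality to the whitened covariates in $R$. By (A2), a block of a suitable fixed length has Gram matrix at least $c\,\mathrm{Id}$ with probability at least $1/2$, uniformly in $R$. Splitting $J$ into such blocks shows that $X_{J,R}'X_{J,R}\succeq c|J|\,\mathrm{Id}$ except with probability $Ce^{-c|J|}$. This gives the first bound. The second follows from $1\{q_J\le u\}\le e^{1/2}e^{-q_J/(2u)}$.

(c) Take $\Phi=\prod_Je^{-q_J/(4\kappa)}$. By H\"older's inequality,
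\[
\E[\cL_R(T)^\theta]\le\big(\E[\cL_R(T)H_T\Phi]\big)^\theta\big(\E[(H_T\Phi)^{-\kappa}]\big)^{1-\theta}.
\]
Under $\PP$ and given $X$, the variables $U$, $(q_J)$ and $(H_j)_{j\ge1}$ are independent. Since $U\sim\chi_N^2$, the conditional mean of $H_0^{-\kappa}$ is bounded. That of $e^{q_J/4}$ is at most $2^{|R|/2}$, and $\E H_j^{-\kappa}\le2$ by \eqref{test}. Now apply (a) and (b).
\end{proof}

\begin{lemma}\label{sum}
Let $f(L)=A_nL^{-\alpha}$, where $A_n>0$ and $\alpha>0$ is fixed, and let $F(T)=e^{-c|h|}\prod_Jf(|J|)$. Summing over admissible $T$,
\[
\sum_{|T|=K,\ |h|\ge M}F(T)\le Ce^{-cM/2}f(n)^{K+1}\qquad(M\ge0).
\]
If $z_n\to0$ and $\chi_n=z_n\sum_{L\le n}f(L)\to0$, then $\sum_{|T|>K}z_n^{|T|-K}F(T)=o(f(n)^{K+1})$.
\end{lemma}

\begin{proof}
The set $T$ is determined by $h$, by the window endpoints it contains, and by the cuts inside the stretches. There are at most $3^K$ choices of endpoints. The excess $|T|-K$ equals $\sum_jk_j$ plus the number of windows with two distinct endpoints in $T$.

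In a stretch with $k$ cuts, the longest piece has length at least $cn/(k+1)$. Sum over its position and over the lengths of the other pieces. Including the factor $z_n^k$, the stretch contributes at most $C(k+1)^{1+\alpha}f(n)\chi_n^k$. Both claims follow on summing over $(k_j)$ and $h$.
\end{proof}

\subsection*{Case (ii): spurious covariates}

For $m\notin S^*$, (A3) gives $\Pi(S\supseteq S^*\cup\{m\})/\Pi(S=S^*)=w_n(1-w_n)^{s-d}\le Cw_n$. Since $x\mapsto x^\theta$ is subadditive,
\[
\E\big[\omega(\Theta_0,S\ne S^*)^\theta\big]\le C\Big(\frac{w_n}{B_n}\Big)^\theta\sum_{m\notin S^*}\sum_T\rho^{\theta(|T|-K)}\,\E\big[\cL_{S^*\cup\{m\}}(T)^\theta\big].
\]
Use Lemma \ref{mom}(c), and then Lemma \ref{sum} with $z_n=\rho^\theta$ and $\alpha=\theta(s+1)/2$. If $s\ge2$, then $\alpha>1$ and $\chi_n\to0$. If $s=1$, then $\chi_n\le C\rho^\theta n^{1-\theta}=o(n^{1-3\theta/2})\to0$. The right side is therefore at most
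\[
Cd\,\big(w_nn^{-(K+1)/2}\big)^\theta\le C\big(d^{1+\eta}w_n/\sqrt n\big)^\theta\to0 .
\]

\subsection*{Case (iii): misplaced changes}

If $T$ is admissible and $|T|=K$, then $h_j=|t_j-\tau_j|$. Lemma \ref{mom}(c) with $R=S^*$ and the first part of Lemma \ref{sum} give
\begin{equation}\label{tail}
\E\big[\omega(\Theta_0,S=S^*,|T|=K,|h|\ge M)^\theta\big]\le Ce^{-cM}\qquad(M\ge0).
\end{equation}
Take $M=M_n$.

\subsection*{Case (iv): spurious changes}

From now on $R=S^*$. It remains to prove that
\[
\Omega_n=B_n^{-1}\sum_{T\text{ admissible},\ |T|>K}\rho^{|T|-K}\cL_{S^*}(T)=o_P(1).
\]
If $s\ge3$, then $\theta s/2>1$, and Lemmas \ref{mom}(c) and \ref{sum} with $z_n=\rho^\theta$ give $\E\,\Omega_n^\theta\to0$.

For $s\le2$ we use a truncated first moment. For any interval $I$ put $q_I=\|Z_I\|^2$ and $\xi_I=q_I/(2\ell)$. A \emph{$k$-chain} is a sequence $\bI=(I_1,\dots,I_k)$ of adjacent intervals, listed from left to right. We write $D(\bI)=D(a,\xi)$, where $a_i=\log|I_i|/\ell$ and $\xi_i=\xi_{I_i}$. An interval has \emph{class} $b$ if $2^b\le|I|<2^{b+1}$.

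\begin{lemma}\label{good}
Let $s\le2$ and fix $k_0$. There is a sequence $\epsilon_n\to0$, with $\epsilon_n\ge1/\ell$, such that $\lim_{M\to\infty}\liminf_n\PP(\mathcal E_M)=1$. Here $\mathcal E_M$ is the event that $\mathcal G$ and the following hold.
\begin{enumerate}
\item[(E1)] $q_I\le M\log(en/|I|)$ for all intervals $I$.
\item[(E2)] $H_T^{-1}\le M(1+|T|+|h|)^2$ for all admissible $T$.
\item[(E3)] If $s=2$, then $D(\bI)\le1+\epsilon_n$ for all $k_0$-chains of long intervals.
\item[(E4)] If $s=2$, then $\xi_I\le\epsilon_n$ for all long $I$ with an endpoint within $\ell$ of $\{\tau_0,\dots,\tau_{K+1}\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(E1) This is a multiscale bound of the kind in \cite{ds}. A union bound gives $\max_Iq_I\le5\ell$ with probability tending to one, which handles $|I|\le\sqrt n$. For longer intervals, condition on covariates in $\mathcal G$. There are at most $2n2^{-b}$ blocks of length at most $3\cdot2^b$ such that every interval of class $b$ lies in one of them. Apply L\'evy's maximal inequality to each coordinate of the partial sums of $x_{i,S^*}e_i$. It shows that some class $b$ interval in a given block has $q_I>u$ with probability at most $Ce^{-cu}$. Thus (E1) fails for these intervals with probability at most
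\[
C\sum_{b:\,2^b\le n}n2^{-b}\,(en/2^{b+1})^{-cM},
\]
which tends to zero as $M\to\infty$, uniformly in $n$.

(E2) Summing \eqref{test} over $u$ shows that the largest $u$ for which $\mathcal A_{j,u}$ fails is $O_P(1)$. So $\sup_T\prod_{j\ge1}H_j^{-1}=O_P(1)$. Moreover,
\[
U-N=\sum_{i\le n}(e_i^2-1)-\sum_{i\text{ in a window}}(e_i^2-1)-\sum_J(q_J-\operatorname{rank}X_{J,S^*}).
\]
Uniformly in $T$, this is $O_P(\sqrt n)+O_P(\ell)(1+|T|+|h|)$. Since $N\ge n/4$, (E2) follows.

(E3) and (E4). It is enough to prove these with an arbitrary fixed $\epsilon>0$ in place of $\epsilon_n$. Condition on covariates in $\mathcal G$. For a long interval $I$ of class $b$, obtain $\bar I\subseteq I$ by rounding its endpoints inward to multiples of $\lceil2^b/\ell\rceil$. Then $\operatorname{Cov}(Z_I,Z_{\bar I})=G_I^{-1/2}G_{\bar I}^{1/2}\to\mathrm{Id}$ uniformly, so $Z_I-Z_{\bar I}$ is a centered Gaussian vector with covariance $o(1)$. A union bound gives $\max_I\|Z_I-Z_{\bar I}\|=o_P(\sqrt\ell)$. Hence $\max_I|\xi_I-\xi_{\bar I}|=o_P(1)$.

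The intervals in (E4) give rise to only $\ell^{O(1)}$ rounded intervals. Another union bound proves (E4).

For (E3), fix the classes of the $k_0$ intervals and a set $A=\{j_1<\dots<j_r\}$. There are $n^{o(1)}$ such choices, and they determine $a$ up to $O(1/\ell)$. There are at most $n^{1-a_{j_1}+o(1)}$ possibilities for $\bar I_{j_1}$. The interval $\bar I_{j_{i+1}}$ lies within distance $O(n^{m_i})$ of $\bar I_{j_i}$, which leaves at most $n^{m_i-a_{j_{i+1}}+o(1)}$ possibilities for it. In all there are at most $n^{1-\psi_A(a)+o(1)}$ tuples $(\bar I_j)_{j\in A}$.

The intervals of a tuple are disjoint, so $\ell\sum_{j\in A}\xi_{\bar I_j}$ is a sum of $r$ independent standard exponentials. It exceeds $\ell\{1-\psi_A(a)+\epsilon/2\}$ with probability $n^{-1+\psi_A(a)-\epsilon/2+o(1)}$. The union bound proves (E3).
\end{proof}

Fix $M$; constants may now depend on it. It suffices to show that $\E[\Omega_n;\mathcal E_M]\to0$. If $\Phi_T=1$ on $\mathcal E_M$, then (E2) and Lemma \ref{mom}(a) give
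\begin{equation}\label{trunc}
\E[\cL_{S^*}(T);\mathcal E_M]\le C\nu_ne^{-c|h|}\,\cM[\Phi_T]\prod_{j=1}^{K+1}(k_j+1)^2 .
\end{equation}

\underline{One active covariate.} Let $\Phi_T$ be the indicator that every piece satisfies the inequality in (E1). By Lemma \ref{mom}(b), a piece of length $L$ contributes at most $C\{\log(en/L)/L\}^{1/2}\le Cn^{1/4}L^{-3/4}$. The product in \eqref{trunc} adds at most a constant factor per piece. Apply Lemma \ref{sum} with $f(L)=Cn^{1/4}L^{-3/4}$ and $z_n=\rho$. Then $f(n)=Cn^{-1/2}$ and $\chi_n\le C\rho\sqrt n\to0$, which proves the claim.

\underline{Two active covariates.} Choose $\lambda<\pi^2/2$ such that $\gamma\rho\ell^2\le\lambda$ eventually. By Proposition \ref{vol}, we can choose $k_0$ with $\lambda^{k_0}v_{k_0}<1/2$.

In a stretch with $k$ cuts, call the first longest piece the \emph{main} piece. If $k\ge1$, define the \emph{end} piece to be the first piece, or the last piece if the first is main. The other pieces form at most two runs. Split these from left to right into $k_0$-chains, which leaves at most $2k_0$ \emph{leftover} pieces. This pattern depends only on $k$ and on the position of the main piece.

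We take $\Phi_T$ to be a product of indicators, one for each of these groups. Unless stated otherwise, the indicator imposes (E1) on each piece of the group. By Lemma \ref{mom}(b), the main piece contributes at most $C(k+1)^2/n$. For every other group, we multiply its $\cM$-value by one factor $\rho$ per piece and sum over the lengths of its pieces.

\begin{itemize}
\item A leftover piece contributes at most $C\rho\ell\sum_{L\le n}L^{-1}\le C$.
\item The end piece contributes at most $C$ if $|h|>\ell$. If $|h|\le\ell$, we impose (E4) on it when it is long. It then contributes at most $C\rho(\ell\log L_0+\epsilon_n\ell^2)=o(1)$.
\item For a chain, the length vectors containing a short piece contribute at most $C\rho\ell\log L_0=o(1)$.
\item On a chain of long pieces, we impose (E3) together with the Gram bounds of $\mathcal G$ for its pieces.
\end{itemize}

We now evaluate the last contribution. Let $J\subseteq P_j$ be a long piece satisfying the Gram bound. In the Bayesian model, given $X$ and $\sigma\le2$,
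\[
\beta_j^*+G_J^{-1/2}Z_J\sim N(0,V\,\mathrm{Id}+\sigma^2G_J^{-1}).
\]
So $Z_J$ has density $(1+o(1))g(\beta_j^*)/(|J|\sqrt{\det\Sigma})$, uniformly on $\{\|z\|^2\le4\ell\}$. The disc $\{\|z\|^2\le2\ell\xi\}$ has area $2\pi\ell\xi$. Hence $\xi_J$ has density at most $(1+o(1))\gamma\ell/|J|$ on $[0,2]$. The contribution is therefore at most
\[
(1+o(1))(\gamma\rho\ell)^{k_0}\sum_{L_1,\dots,L_{k_0}\ge L_0}\frac{\Leb\{\xi:D(a,\xi)\le1+\epsilon_n\}}{L_1\cdots L_{k_0}},
\qquad a_i=\frac{\log L_i}{\ell}.
\]
For $L\ge L_0$, the weight $1/L$ is $(1+o(1))\ell$ times the length of $[\log L/\ell,\log(L+1)/\ell)$. Since $D$ is Lipschitz in $a$, the sum is at most $(1+o(1))\ell^{k_0}\Leb\{D\le1+\epsilon_n+2k_0/\ell\}$. The display is thus at most $(1+o(1))\lambda^{k_0}v_{k_0}$. In total, each chain contributes at most $1/2$.

Including the factor $(k+1)^2$ from \eqref{trunc} and the choice of the main piece, a stretch with $k$ cuts contributes at most $C(k+1)^52^{-k/k_0}/n$. If $k\ge1$ and $|h|\le\ell$, there is an additional factor $o(1)$, uniformly in $k$ and $h$. If $|T|>K$ but no stretch is cut, then some window has both endpoints in $T$, which gives a factor $\rho$. Summing over $(k_j)$ and $h$, and recalling that $B_n=\nu_nn^{-(K+1)}$, we get
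\[
\E[\Omega_n;\mathcal E_M]\le o(1)+C\rho+C\sum_{|h|>\ell}e^{-c|h|}\to0 .
\]
This completes the proof of Theorem \ref{main}. \qed

\section*{Proof of Theorem \ref{conv}}

The quantity $\omega(|T|=K)$ does not depend on $p_n$. Cases (i) and (ii) with $p_n=1/n$, together with \eqref{tail} at $M=0$, show that it is $O_P(1)$. We bound $\omega(|T|>K)$ from below on $\mathcal G$.

\subsection*{Part (a)}

If $s=1$, sum \eqref{low} over the sets $T^*\cup\{t\}$ with $0<t<\tau_1$. Proposition \ref{marg} gives $\omega(|T|>K)\ge c\,\Gamma_n\rho\sqrt n$. If $s\ge3$, the single set $T^*\cup\{1\}$ gives $\omega(|T|>K)\ge c\,\Gamma_n\rho\,(1+\|x_{1,S^*}\|^2)^{-s/2}$. When \eqref{cond} fails, the posterior odds in favor of $|T|=K$ are therefore $O_P(1)$ along a subsequence.

\subsection*{Part (b)}

Suppose that $\gamma\rho\ell^2\ge\lambda>\pi^2/2$. Fix $\epsilon\in(0,1/4)$ with $\lambda(1-2\epsilon)^3>\pi^2/2$, and let $k=\lceil(\log\ell)^2\rceil$. Note that $(C\ell L_0)^{Ck}=n^{o(1)}$.

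Choose a true segment that attains the maximum in the definition of $\gamma$. Let $\mathcal C$ be the set of $k$-chains that start in its middle third and have all lengths in $[L_0,n^{1-\epsilon}]$. These chains lie strictly inside that segment. Define
\[
u(\bI)=\prod_i|I_i|^{-1},\qquad
F_\bI=u(\bI)\,n^{\sum_i\xi_i}\,1\{D(\bI)\le1-\epsilon\},\qquad
\Xi=\sum_{\bI\in\mathcal C}F_\bI .
\]
We show that $\Xi$ is close to its mean. Moments below are conditional on the covariates, and all bounds are uniform on $\mathcal G$.

\underline{The mean.} Within a chain, the $\ell\xi_i$ are independent standard exponentials. Hence
\[
\E F_\bI=u(\bI)\,\ell^k\Leb\{\xi:D(a,\xi)\le1-\epsilon\}.
\]
Given $(\tilde a,\xi)$ with $D(\tilde a,\xi)\le1-2\epsilon$, take the lengths $L_i=\lfloor2L_0n^{\tilde a_i}\rfloor\ge L_0$. Then $|a_i-\tilde a_i|\le2/\sqrt\ell$. Since $k/\sqrt\ell\to0$, we get $D(a,\xi)\le1-\epsilon$, and in particular $L_i\le n^{1-\epsilon}$. The set of $\tilde a_i$ producing a given length $L$ has measure at most $1/(L\ell)$. Therefore
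\begin{equation}\label{mean}
\E\,\Xi\ge cn\,\ell^{2k}(1-2\epsilon)^{2k}v_k\ge n .
\end{equation}

\underline{The variance.} Chains that do not overlap give independent terms. For overlapping chains $\bI$ and $\bI'$, let $A$ be the set of indices $i$ such that $I_i$ meets some $I'_{i'}$ with $|I'_{i'}|/|I_i|\in[L_0^{-1},L_0]$. For $i\notin A$ and every $i'$,
\[
\|\operatorname{Cov}(Z_{I_i},Z_{I'_{i'}})\|
=\big\|G_{I_i}^{-1/2}G_{I_i\cap I'_{i'}}G_{I'_{i'}}^{-1/2}\big\|\le CL_0^{-1/2},
\]
because the middle matrix is either zero or dominated by the Gram matrix of the much shorter interval.

Consider the Gaussian vector formed by the $Z_{I_i}$ with $i\notin A$ and all the $Z_{I'_{i'}}$. Its covariance is within $CkL_0^{-1/2}$ of the identity in operator norm. Where all its $\xi$-values are at most one, its squared norm is at most $4k\ell$. On that set, its density is at most $\exp(Ck^2\ell L_0^{-1/2})\le2$ times the standard normal density.

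When $F_\bI F_{\bI'}\ne0$, all $\xi$-values are at most one, and $\sum_{i\in A}\xi_i\le1-\epsilon-\psi_A(a)$ if $A\neq\emptyset$. Consequently
\begin{equation}\label{pair}
\E F_\bI F_{\bI'}\le2\ell^{2k}u(\bI)u(\bI')\times
\begin{cases}n^{1-\epsilon-\psi_A(a)},&A\ne\emptyset,\\ 1,&A=\emptyset.\end{cases}
\end{equation}

Fix $\bI'$. Also fix the classes $b_1,\dots,b_k$ of the intervals of $\bI$, the set $A$, and a matching index $i'$ for each $i\in A$. There are $n^{o(1)}$ such choices, and they determine $\psi_A(a)$ up to $o(1)$. Draw a random chain with starting point uniform on $n$ positions and independent lengths uniform on their classes. The sum of $u(\bI)$ over the chains compatible with our choices is at most $n$ times the probability that this random chain is compatible.

If $A=\emptyset$, overlap confines the starting point to $O(kn^{1-\epsilon})$ positions. The probability is then at most $n^{-\epsilon+o(1)}$.

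Now let $A=\{j_1<\dots<j_r\}$. For each $i\in A$, the left endpoint of $I_i$ must lie in a fixed set of at most $CL_02^{b_i}$ points. For $j_1$ this has probability at most $CL_02^{b_{j_1}}/n$. Condition on the chain up to the left endpoint of $I_{j_i}$. The left endpoint of $I_{j_{i+1}}$ then has atoms of size at most $\min_{j_i\le j<j_{i+1}}2^{-b_j}$. Since a probability is also at most one, its constraint holds with conditional probability at most
\[
CL_0\,2^{b_{j_{i+1}}}\min_{j_i\le j\le j_{i+1}}2^{-b_j}\le CL_0\,n^{a_{j_{i+1}}-m_i}.
\]
The product of these bounds is $n^{\psi_A(a)-1+o(1)}$.

In both cases, \eqref{pair} shows that the chains overlapping $\bI'$ satisfy $\sum_\bI\E F_\bI F_{\bI'}\le u(\bI')\,n^{1-\epsilon+o(1)}$. Since $\sum_{\bI'}u(\bI')\le n(2\ell)^k$, we obtain $\operatorname{Var}\Xi\le n^{2-\epsilon+o(1)}$. By \eqref{mean} and Chebyshev's inequality, $\Xi\ge\E\,\Xi/2$ with probability tending to one.

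\underline{The posterior odds.} Adding the $k+1$ endpoints of a chain in $\mathcal C$ to $T^*$ gives a segmentation, and distinct chains give distinct segmentations. If $F_\bI\neq0$ and $|\sigma^2-1|\le n^{-1/2}$, then \eqref{W} gives, uniformly,
\[
W_\sigma(I_i)=(1+o(1))\,\gamma\,|I_i|^{-1}n^{\xi_i}.
\]
Each of the other $K+2$ segments has $W_\sigma\ge c/n$. By \eqref{low}, \eqref{mean} and Proposition \ref{vol}, with probability tending to one,
\[
\omega(|T|>K)\ge c\,\Gamma_n\,\rho^{k+1}n^{-1}\{(1-2\epsilon)\gamma\}^k\,\Xi
\ge c\,\Gamma_n\,\ell^{-2}\Big\{\frac{2\lambda(1-2\epsilon)^3}{\pi^2}\Big\}^k .
\]
The right side tends to infinity in probability, because $k/\log\ell\to\infty$. \qed

\section*{Proof of Theorem \ref{limit}}

\subsection*{Part 1: total variation}

Let $\Lambda_j(u)$ be the likelihood ratio for moving $\tau_j$ to $\tau_j+u$, with all other parameters at their true values. Then $\Pi_j^{\rm or}(\tau_j+u)\propto\Lambda_j(u)$. The process $\log\Lambda_j$ is the restriction of a two-sided random walk whose law does not depend on $n$ and whose drift is negative in both directions. For that walk, $\sum_{u\in\mathbb Z}\Lambda_j(u)<\infty$ almost surely. So the oracle posteriors, like the posterior in Theorem \ref{main}, concentrate within $M_n$ of the truth for every $M_n\to\infty$. It suffices to prove, for each fixed $u\in\mathbb Z^K$, that
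\begin{equation}\label{ratio}
\frac{\omega(S^*,T^*+u)}{\omega(S^*,T^*)}-\prod_j\Lambda_j(u_j)\to0\quad\text{in probability.}
\end{equation}

Fix an integer $M\ge\|u\|_\infty$, and hold out the observations in the intervals $(\tau_j-M,\tau_j+M]$. Let $\Pi^\circ$ be the posterior of $(\beta,\sigma)$ given $(S^*,T^*)$ and the remaining data. This is a normal linear model of fixed dimension, with Gram eigenvalues of order $n$ and a prior density that is continuous and positive at the truth. Hence $\Pi^\circ$ is consistent.

Let $f_u(\cdot\mid\beta,\sigma)$ be the density of the held-out pairs $(x_{i,S^*},y_i)$ under $T^*+u$, relative to the covariate law times Lebesgue measure. Let $f_u^*$ be this density at the true $(\beta,\sigma)$, and let $\bar f_u=\int f_u\,d\Pi^\circ$. The first term of \eqref{ratio} is $\bar f_u/\bar f_0$, and the second is $f_u^*/f_0^*$. Given the remaining data, the mean of $|\bar f_u-f_u^*|/f_0^*$ is
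\[
\|\bar f_u-f_u^*\|_1\le\int\|f_u(\cdot\mid\beta,\sigma)-f_u^*\|_1\,d\Pi^\circ .
\]
The integrand is bounded and continuous, and it vanishes at the truth, so the integral is $o_P(1)$. Applying this to $u$ and to $0$ proves \eqref{ratio}.

\subsection*{Part 2: coverage}

By Part 1, we may replace the posterior in $Q_j$ by $\Pi_j^{\rm or}$. The oracle posteriors use disjoint observations and so are independent. It remains to find the limit for one $j$, which we do by the classical equivariance argument.

Consider the doubly infinite sequence with a single change at $t\in\mathbb Z$, and let $E_t$ denote expectation under its law. Its density relative to the case $t=0$ is $\Lambda(t)$. Put
\[
\varpi(t)=\frac{\Lambda(t)}{\sum_{t'}\Lambda(t')},\qquad Q(t)=\sum_{t'<t}\varpi(t')+\upsilon\,\varpi(t),
\]
where $\upsilon$ is an independent uniform variable. Then $Q_j$ converges in law to $Q(0)$ under $t=0$. Let $\phi$ be bounded and measurable. Using $\varpi(t)=\Lambda(t)\varpi(0)$ and then shifting the sequence by $t$,
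\[
E_0\phi(Q(0))=\sum_tE_t[\phi(Q(0))\varpi(0)]=\sum_tE_0[\phi(Q(-t))\varpi(-t)]=\int_0^1\phi(x)\,dx .
\]
The last equality holds because, given the data, $Q(t)$ is uniform on a real interval of length $\varpi(t)$, and these intervals tile $(0,1)$. \qed

\end{document}
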